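# Nonparametric Maximum Likelihood Estimation of Spatial Covariance Functions: Existence, Uniqueness of the Mixing Measure, and a Sharp Log-Squared Support Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An isotropic covariance function that is valid in every dimension is a scale mixture of Gaussian kernels, and it can be fitted by maximizing the likelihood over the mixing measure. Siriwardana, Song, Bao and Berg (2026) proved that this estimator exists when the range parameter is bounded, and that one of its mixing measures has at most $N$ atoms, where $N$ counts the distinct distances among the $n$ sites. This bound has order $n^2$ for scattered sites and $n/\sqrt{\log n}$ on a square lattice. We reduce it to $O(\log^2 n)$, with high probability under the model, and show that the mixing measure of every maximizer is then unique. The result allows covariates and arbitrary sites in a fixed dimension, provided that the ratio of length scales and the condition number of the true covariance matrix are polynomial in $n$. For Matérn data on a lattice we prove a matching lower bound. We also give a bound of $\min(N,n-p)$ atoms for every dataset with $p$ covariates, and an existence criterion for an unbounded range parameter.

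**Keywords:** Spatial Covariance Estimation, Gaussian Scale Mixtures, Nonparametric Maximum Likelihood, Self-regularization, Matérn Covariance

## 1 Introduction

Spatial predictions, such as sub-national estimates of population sizes, depend on a covariance function whose form is seldom known. Siriwardana et al. (2026) avoid choosing a parametric family by maximizing the Gaussian likelihood over mixtures of Gaussian kernels. Their nonparametric maximum likelihood (NPML) estimator has no penalty on the number of components, so it is natural to ask how many it uses.

Their theory has two parts. The estimator exists if the range parameter lies in a bounded interval $[0,U]$, and it has a representing measure with at most $N$ atoms. The second part follows from Carathéodory's theorem and holds for every matrix in the model, whether or not it maximizes the likelihood. They leave open the uniqueness of the representing measure and existence for $U=\infty$.

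In this paper, we show that the estimator is far sparser. Our main result, Proposition 3, bounds the number of atoms by $O(\log^2 n)$ with high probability, simultaneously for all maximizers. On an $m\times m$ lattice this replaces $m^2/\sqrt{\log m}$ by $\log^2 m$. It also gives uniqueness of the representing measure. Proposition 4 shows that the order $\log^2 n$ is attained for Matérn covariances.

### 1.1 Related Work

For mixtures of densities with independent observations, Lindsay (1983) bounded the number of atoms by the sample size, and Lindsay and Roeder (1993) obtained uniqueness from total positivity. Polyanskiy and Wu (2020) proved an $O(\log n)$ bound for univariate Gaussian location mixtures. Polylogarithmic bounds in higher dimensions are due to Jiang (2026) for a randomly reweighted likelihood and to Han, Shen and Wu (2026) for the ordinary one. These results do not cover covariance mixtures, where there is one dependent observation vector and the log-likelihood is not concave in the mixing measure.

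For finite sums of covariance matrices, Wipf and Rao (2004, Theorem 2) used concavity of the log-determinant to show that local maxima of the likelihood need at most $n$ components. Yin et al. (2019) applied this to kernel learning. Our Proposition 2 adapts that argument to measures and covariates. Proposition 1 builds on the flat-limit description of kernel matrices by Barthelmé and Usevich (2021), as Siriwardana et al. (2026) suggested.

Three further ideas come from earlier work. Jiang (2026) converts atoms into curvature of a value function, and curvature into a probability bound by a change of variables in the random weights. We use this device locally, with the data in place of the weights. Our covering bound uses moment matching, as in Ghosal and van der Vaart (2001). Our lower bound ends with an argument in the style of Newman (1964). To combine these tools, we must rule out badly conditioned fitted matrices at arbitrary sites. We do so by proving that the spectrum of a Gaussian scale mixture has no large multiplicative gaps.

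Section 2 defines the model and the estimator. Section 3 contains the results, and Section 4 discusses their limits. Two technical proofs are given in the Appendix.

## 2 Methodology

### 2.1 Gaussian Scale-Mixture Model

Let $s_1,\dots,s_n\in\mathbb R^d$ be distinct sites, $n\ge2$, and put $h_{ab}=\|s_a-s_b\|$. Let $N$ be the number of distinct values of $h_{ab}$, including zero. Let $X\in\mathbb R^{n\times p}$ have rank $p$, with $0\le p<n$, and column space $\mathcal C(X)$. The model is
$$
Y\sim N_n(X\beta,\Sigma(\mu)),\qquad \Sigma(\mu)=\int_AK_\alpha\,d\mu(\alpha),\qquad K_\alpha=\big(K(\alpha,h_{ab})\big)_{a,b},
$$
where $\mu$ is a finite positive measure with total mass $|\mu|$. Let $\mathcal H$ be the convex cone of positive definite matrices of the form $\Sigma(\mu)$. Except in Section 3.1, we impose the following condition.

**Assumption 1.** The set $A\subset[0,U]$ is nonempty and compact, with $0<U<\infty$. The matrix $K_\alpha$ has unit diagonal, is positive definite, and is continuous in $\alpha\in A$.

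The main example is $K_G(\alpha,h)=e^{-h^2/\alpha^2}$, where $\alpha=0$ gives the nugget $K_0=I$. For this kernel we also use the parameter $t=\alpha^{-2}$ and write $G_t=(e^{-th_{ab}^2})$, with $G_\infty=I$. Taking $A$ finite gives the finite-grid estimator used in computation.

### 2.2 The NPML Estimator

Let the columns of $Q$ be an orthonormal basis of $\mathcal C(X)^\perp$. Put $z=Q^\top Y$, and write $\tilde M=Q^\top MQ$ for any $n\times n$ matrix $M$. We assume $z\ne0$. After maximization over $\beta$, an NPML estimator $\hat\Sigma$ is any minimizer over $\mathcal H$ of
$$
F(z,\Sigma)=\log|\Sigma|+z^\top\tilde\Sigma^{-1}z .
$$
Since $\mathcal H$ is a cone, every minimizer $\Sigma$ satisfies
$$
z^\top\tilde\Sigma^{-1}z=n. \tag{1}
$$
Optimizing the scale reduces the problem to minimizing
$$
F_1(\Sigma)=\log|\Sigma|+n\log(z^\top\tilde\Sigma^{-1}z)
$$
subject to $|\mu|=1$. Under Assumption 1 this is a continuous function on a compact set, so a minimizer exists.

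## 3 Theoretical Properties of the NPML Estimator

### 3.1 Existence with Unbounded Support

Take $K=K_G$ and $A=[0,\infty]$, where $K_\infty$ is the matrix of ones. Let $\mathcal P_j\subset\mathbb R^n$ consist of the values at the sites of polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. Let $J$ be the least degree with $\mathcal P_J=\mathbb R^n$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j\cap\mathcal P_{j-1}^\perp$, and let $n_j$ be its rank. Define
$$
\bar j=\frac1n\sum_{j=0}^Jj\,n_j,\qquad j_Y=\min\{j:Y\in\mathcal P_j+\mathcal C(X)\}.
$$

**Proposition 1.** *If $j_Y>\bar j$, the NPML estimator over $A=[0,\infty]$ exists. If $j_Y<\bar j$, the likelihood is unbounded. In particular, with a zero or constant mean the estimator exists for all $Y$ outside the proper subspace $\mathcal P_{J-1}$.*

*Proof.* Constants in this proof may depend on the sites, $X$ and $Y$. We first show that, in the Loewner order and uniformly in $t\in[0,\infty]$,
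$$
G_t\asymp\sum_{j=0}^J\min(1,t)^j\,\Pi_j. \tag{2}
$$
For $t$ bounded away from zero this follows from compactness. For small $t$, write $v^\top G_tv=E|\sum_av_a\exp(\mathrm i\sqrt{2t}\,\xi^\top s_a)|^2$ with $\xi\sim N_d(0,I)$. Expand the exponential to degree $J$. The remainder is $O(t^{(J+1)/2}\|v\|)$ in $L^2$. By equivalence of norms on polynomials of degree at most $J$, the squared norm of the main term is comparable to $\sum_jt^jq_j(v)$, where $q_j(v)=E\{\sum_av_a(\xi^\top s_a)^j\}^2$.

The form $q_0+\dots+q_j$ has null space $\mathcal P_j^\perp$, so it is comparable to $\|(\Pi_0+\dots+\Pi_j)v\|^2$. Since $t\le1$, it follows that $\sum_jt^jq_j(v)\asymp\sum_jt^j\|\Pi_jv\|^2\ge t^J\|v\|^2$. The remainder is therefore negligible, which proves (2).

Let $\mu$ be a probability measure not concentrated at $t=0$, and put $\psi_j=-\log\int\min(1,t)^jd\mu$. Then $\psi_0=0$, and the sequence is nondecreasing and, by Cauchy–Schwarz, concave. By (2),
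$$
z^\top\tilde\Sigma^{-1}z=\min_\beta(Y-X\beta)^\top\Sigma^{-1}(Y-X\beta)\asymp\min_\beta\sum_je^{\psi_j}\|\Pi_j(Y-X\beta)\|^2\asymp e^{\psi_{j_Y}}.
$$
The last step holds because $Y$ lies in $\mathcal P_{j_Y}+\mathcal C(X)$ and has positive distance from $\mathcal P_{j_Y-1}+\mathcal C(X)$. Hence
$$
F_1(\Sigma(\mu))=n\psi_{j_Y}-\sum_jn_j\psi_j+O(1).
$$
If $j_Y<\bar j$, point masses at $t\to0$ send this to $-\infty$.

Suppose $j_Y>\bar j$. By concavity, $\psi_j=\sum_{l=1}^Jc_l\min(j,l)$ for $j\le J$, with $c_l\ge0$ and $\sum_lc_l=\psi_1$. The integer $n\min(j_Y,l)-\sum_jn_j\min(j,l)$ is positive. For $l\le j_Y$ this is because $n_0=1$, and for $l>j_Y$ it is at least $n(j_Y-\bar j)$. Thus $F_1\ge\psi_1-O(1)$. The minimization can therefore be restricted to $\int\min(1,t)\,d\mu\ge c$ for some $c>0$, which gives a compact set of positive definite matrices.

Finally, with a zero or constant mean and $Y\notin\mathcal P_{J-1}$, we have $j_Y=J>\bar j$. ∎

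### 3.2 Support Size for Every Dataset

We measure the complexity of $\Sigma\in\mathcal H$ by the dimension of the smallest face containing it:
$$
\mathcal V(\Sigma)=\{\Delta:\Sigma\pm\epsilon\Delta\in\mathcal H\text{ for some }\epsilon>0\},\qquad k(\Sigma)=\dim\mathcal V(\Sigma).
$$
The set $\mathcal V(\Sigma)$ is a linear space because $\mathcal H$ is convex, and clearly $k(\Sigma)\le N$. Let $\hat k$ be the largest value of $k(\hat\Sigma)$ over all NPML estimators.

**Lemma 1.** *Every $\Sigma\in\mathcal H$ has a representing measure with at most $k(\Sigma)$ atoms. If $K=K_G$ and $k(\Sigma)<N$, it has no other representing measure on $A$.*

*Proof.* Let $\mu$ represent $\Sigma$. For every Borel set $O$ we have $\Sigma\pm\frac12\int_OK_\alpha d\mu\in\mathcal H$. Dividing the integral by $\mu(O)$ and shrinking $O$ to a point shows that $K_\alpha\in\mathcal V(\Sigma)$ for each $\alpha\in\operatorname{supp}\mu$. The matrix $\Sigma$ lies in the convex cone generated by these $K_\alpha$, so the conic form of Carathéodory's theorem gives the first claim.

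For $K_G$, any $N$ matrices $K_\alpha$ with distinct $\alpha$ are linearly independent. Indeed, a nontrivial combination of $r$ distinct exponentials in the variable $h^2$ has at most $r-1$ real zeros. If $\alpha=0$ is among the values, apply this to the other $N-1$ terms at the $N-1$ nonzero distances. Consequently, when $k(\Sigma)<N$, the set $\{\alpha:K_\alpha\in\mathcal V(\Sigma)\}$ has at most $k(\Sigma)$ elements, and their matrices are independent. Every representing measure is supported on this set, so its weights are determined. ∎

**Proposition 2.** *Under Assumption 1, $\hat k\le\min(N,n-p)$. If $K=K_G$ and $N>n-p$, every NPML estimator has a unique representing measure.*

*Proof.* Let $\Sigma$ be a minimizer and put $u=\tilde\Sigma^{-1}z$. For $\Delta\in\mathcal V(\Sigma)$ and small $|\epsilon|$, we have $(\tilde\Sigma+\epsilon\tilde\Delta)u=z+\epsilon\tilde\Delta u$. Hence
$$
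F(z+\epsilon\tilde\Delta u,\ \Sigma+\epsilon\Delta)=\log|\Sigma+\epsilon\Delta|+(z+\epsilon\tilde\Delta u)^\top u. \tag{3}
$$
For $\Delta\neq0$, the right side is strictly concave in $\epsilon$. If also $\tilde\Delta u=0$, this contradicts the minimality of $\Sigma$. Thus $\Delta\mapsto\tilde\Delta u$ is injective from $\mathcal V(\Sigma)$ into $\mathbb R^{n-p}$. Uniqueness follows from Lemma 1. ∎

**Remark 1 (The worst case).** The condition $N>n-p$ cannot be dropped. Take $K=K_G$, $A=[0,U]$, $p=0$ and sites $1,\dots,n$ on a line, so that $N=n$. For $Y_0=\sqrt n\,e_1$,
$$
F(Y_0,\Sigma)=\sum_{j=0}^{n-1}\log v_j+n/v_{n-1},
$$
where $v_j$ is the error variance in predicting an observation from its $j$ predecessors. Since $v_0\ge\dots\ge v_{n-1}$, the only minimizer is $I$. For symmetric Toeplitz $\Delta$ with first row $(\delta_j)$,
$$
F(Y_0,I+\Delta)=n+\tfrac n2\delta_0^2+\textstyle\sum_jj\delta_j^2+O(\|\Delta\|^3).
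$$
So $F$ is strictly convex on Toeplitz matrices near $I$, for data near $Y_0$.

Put $\Sigma_\epsilon=I+\epsilon\int_0^UK_\alpha\,d\alpha$. This matrix is stationary for the data $\Sigma_\epsilon u$ if $u^\top\Delta u=\operatorname{tr}(\Sigma_\epsilon^{-1}\Delta)$ for all such $\Delta$. As $\Delta\mapsto\Delta e_1$ is bijective, the implicit function theorem gives solutions $u\to Y_0$ as $\epsilon\to0$. The minimizers for these data tend to $I$, so they equal $\Sigma_\epsilon$ for small $\epsilon>0$. This estimator has a non-discrete representing measure, and $\hat k=n$.

### 3.3 Support Size for Random Data

From now on $K=K_G$. Let $P_0=N_n(X\beta_0,\Sigma_0)$, where $\Sigma_0\in\mathcal H$ has condition number $\kappa$. With $h_{\min}$ and $h_{\max}$ the extreme nonzero distances, define
$$
\rho=\frac{\max(U,h_{\max})}{h_{\min}},\qquad L=\log(8n\rho\kappa).
$$
In this subsection, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. By translating and rescaling, we may assume
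$$
s_1=0,\qquad\max(U,h_{\max})=1,\qquad I\preceq\Sigma_0\preceq\kappa I.
$$
Then $\|s_a\|\le1$, $h_{\min}=1/\rho$ and $t\in[1,\infty]$. We compare positive definite matrices in the Thompson metric,
$$
\operatorname{dist}(\Sigma,\Sigma')=\min\{\delta\geq 0:e^{-\delta}\Sigma'\preceq\Sigma\preceq e^\delta\Sigma'\}.
$$
Let $S_l$ be the diagonal matrix holding the $l$th coordinates of the sites.

**Lemma 2.** *There is $1\le\Gamma\le e^{CL}$ such that, for $1\le t\le t'<\infty$:*

*(a) $G_t\preceq(t'/t)^{d/2}G_{t'}$ and $\|G_t-I\|\le ne^{-t/\rho^2}$;*

*(b) $G_t\succeq e^{-2nL}I$;*

*(c) $S_lG_tS_l\preceq\Gamma G_t$ for $l=1,\dots,d$;*

*(d) $\operatorname{dist}(G_t,G_{t'})\le4d\Gamma(t'-t)$.*

*Parts (b) and (c) also hold for $t=\infty$.*

The proof is in Section 5.1. The next lemma implies that a matrix in $\mathcal H$ with one extreme eigenvalue has many.

**Lemma 3.** *There is $C_0\geq1$, depending only on $d$, such that the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of every $\Sigma\in\mathcal H$ satisfy $\lambda_{i+1}\le e^{C_0L}\lambda_i$.*

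*Proof.* Let $\Pi$ project onto the first $i$ eigenvectors, and put $\epsilon^2=\Gamma\lambda_i/\lambda_{i+1}$. For a unit vector $v$ in the range of $\Pi$, integrating Lemma 2(c) gives
$$
\lambda_{i+1}\|(I-\Pi)S_lv\|^2\le v^\top S_l\Sigma S_lv\le\Gamma\lambda_i .
$$
Therefore $\|S_l\Pi-\Pi S_l\|=\|(I-\Pi)S_l\Pi\|\le\epsilon$. The $(a,b)$ entry of this commutator is $(s_{al}-s_{bl})\Pi_{ab}$. Summing squares over $l$ gives $\Pi_{ab}^2\le d\rho^2\epsilon^2$ for $a\ne b$.

Choose $a$ with $\Pi_{aa}\ge1/n$. From $\Pi_{aa}(1-\Pi_{aa})=\sum_{b\ne a}\Pi_{ab}^2$ we get $1-\Pi_{aa}\le n^2d\rho^2\epsilon^2$. The diagonal of $\Sigma$ is constant, so
$$
\lambda_n\le n\Sigma_{aa}\le n\lambda_i+n\lambda_n(1-\Pi_{aa})\le n\lambda_i+n^3d\rho^2\epsilon^2\lambda_n .
$$
If $n^3d\rho^2\epsilon^2\le1/2$, then $\lambda_{i+1}\le\lambda_n\le2n\lambda_i$. Otherwise $\lambda_{i+1}\le2n^3d\rho^2\Gamma\lambda_i$ by the definition of $\epsilon$. ∎

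**Lemma 4.** *Let $\Lambda\ge0$ and $L\le\ell\le e^L$. Any subset of $\{\Sigma\in\mathcal H:\operatorname{dist}(\Sigma,I)\le\Lambda\}$ is covered by at most $\exp\{C\ell(L\ell+\Lambda)\}$ open balls of radius $e^{-\ell}$ with centers in that subset.*

The proof is in Section 5.2. We next bound the probability associated with one ball. Let $f_\Sigma$ be the density of $N_{n-p}(0,\tilde\Sigma)$. If $\sigma_i$ are the eigenvalues of $\tilde\Sigma_0^{-1}\tilde\Sigma$, the Bhattacharyya distance is
$$
B(\Sigma)=-\log\int\sqrt{f_{\Sigma_0}f_\Sigma}=\frac12\sum_i\log\cosh\Big(\frac12\log\sigma_i\Big). \tag{4}
$$
The sets of data used below are projections of $\sigma$-compact sets, and hence are Borel.

**Lemma 5.** *Fix $\Sigma_*\in\mathcal H$, $\Lambda\ge L$, $0<\delta\le1/(8n)$ and an integer $k\ge0$. Let $E$ be the set of $z$ for which some minimizer $\Sigma$ satisfies $\operatorname{dist}(\Sigma,I)\le\Lambda$, $\operatorname{dist}(\Sigma,\Sigma_*)<\delta$ and $k(\Sigma)\ge k$. Then*
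$$
P_0(z\in E)\le8e^{p\Lambda}\min\{e^{-B(\Sigma_*)},\ (8n\delta)^k\}.
$$

*Proof.* Let $z\in E$, with minimizer $\Sigma$. Up to a constant, $F(z,\Sigma)$ equals $-2\log f_\Sigma(z)+\log(|\Sigma|/|\tilde\Sigma|)$. By eigenvalue interlacing, the last term is at most $p\Lambda$ in absolute value, and the same is true for $\Sigma_0$. So $F(z,\Sigma)\le F(z,\Sigma_0)$ gives $f_{\Sigma_0}(z)\le e^{p\Lambda}f_\Sigma(z)$. By (1), $\log\{f_\Sigma(z)/f_{\Sigma_*}(z)\}\le n\delta/2+n(e^\delta-1)/2\le\log2$. Thus
$$
f_{\Sigma_0}\le2e^{p\Lambda}f_{\Sigma_*}\quad\text{on }E. \tag{5}
$$
Hence $f_{\Sigma_0}\le(2e^{p\Lambda}f_{\Sigma_0}f_{\Sigma_*})^{1/2}$ on $E$, and integration gives the first bound.

For the second bound, put $x=\tilde\Sigma_*^{-1/2}z$ and $E'=\tilde\Sigma_*^{-1/2}E$, and let $\varphi$ be the standard normal density. By (5), it suffices to prove $\int_{E'}\varphi\le4(8n\delta)^k$. Define
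$$
\Phi(x)=\frac12\sup\Big\{(1+2\delta)\|x\|^2-F(\tilde\Sigma_*^{1/2}x,\Sigma):\ \Sigma\in\mathcal H,\ \operatorname{dist}(\Sigma,\Sigma_*)<\delta\Big\}.
$$
This function is finite. It is a supremum of functions $\frac12x^\top Mx+\text{const}$ with $0\preceq M\preceq4\delta I$. So $\Phi$ is convex, and $\|\nabla\Phi(x)\|\le4\delta\|x\|$ wherever the gradient exists. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 2015, Section 6.4).

For $x\in E'$, the supremum is attained at the minimizer $\Sigma$. Take $\Delta\in\mathcal V(\Sigma)$ and put $w=\tilde\Sigma_*^{-1/2}\tilde\Delta u$, with $u$ as in (3). Use $\Sigma\pm\epsilon\Delta$ as candidates at $x\pm\epsilon w$. The concavity of (3) gives, for small $\epsilon$,
$$
\Phi(x+\epsilon w)+\Phi(x-\epsilon w)-2\Phi(x)\ge\epsilon^2\|w\|^2 .
$$
By the injectivity shown in Proposition 2, these vectors $w$ form a space of dimension at least $k$. Hence, almost everywhere on $E'$, the positive semidefinite matrix $\nabla^2\Phi$ has at least $k$ eigenvalues that are $1$ or larger.

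Put $\tau=1/(8n\delta)$. Then
$$
\int\varphi\big(x+\tau\nabla\Phi(x)\big)\det\big(I+\tau\nabla^2\Phi(x)\big)\,dx\le1. \tag{6}
$$
For a smooth convex function this is the change of variables formula for the injective map $x+\tau\nabla\Phi(x)$. In general, mollify $\Phi$. The first two derivatives converge at every point with a second-order expansion, so Fatou's lemma gives (6).

Almost everywhere on $E'$ the determinant is at least $\tau^k$. Also $\|x\|^2\le2n$ by (1), and $\|x+\tau\nabla\Phi(x)\|\le(1+\frac1{2n})\|x\|$. The first factor in (6) is therefore at least $e^{-5/4}\varphi(x)\ge\varphi(x)/4$. This gives $\int_{E'}\varphi\le4\tau^{-k}$. ∎

We can now prove the main result.

**Proposition 3.** *Let $K=K_G$, let $A\subset[0,U]$ be compact, and let $Y\sim P_0$ with $\Sigma_0\in\mathcal H$. There are constants $c,C>0$, depending only on $d$, such that*
$$
P_0(\hat k\ge k)\le\exp(-ck^2/L)\qquad\text{for every integer }k\ge CL(L+p).
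$$
*In particular, suppose that $d$ is fixed, $\rho\kappa\le n^{O(1)}$ and $p=O(\log n)$. For large $n$, with probability at least $1-e^{-c\log^3n}$, every NPML estimator has a unique representing measure, and this measure has $O(\log^2n)$ atoms.*

If $\Sigma_0=\Sigma(\mu_0)$ has a nugget, then $\kappa\le n|\mu_0|/\mu_0(\{0\})$. The condition on $\kappa$ therefore holds for every fixed covariance in the model with a nugget.

*Proof.* We first localize the estimator. We claim that, for a large constant $C_1\ge2$ and $C_1L(L+p)\le x\le n$,
$$
P_0\big(\operatorname{dist}(\hat\Sigma,I)>x\text{ for some minimizer }\hat\Sigma\big)\le e^{-cx^2/L}. \tag{7}
$$
Let $\Lambda=2^jx$ with $j\ge1$, and consider the shell $\{\Sigma\in\mathcal H:\Lambda/2<\operatorname{dist}(\Sigma,I)\le\Lambda\}$. Lemma 4 with $\ell=L$ covers it by $e^{CL\Lambda}$ balls of radius $e^{-L}\le1/(8n)$.

Each center $\Sigma_*$ has an eigenvalue above $e^{\Lambda/2}$ or below $e^{-\Lambda/2}$. By Lemma 3, at least
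$$
\min\{n,\Lambda/(4C_0L)\}\ge x/(2C_0L)
$$
of its eigenvalues are then at least $e^{\Lambda/4}$, or at most $e^{-\Lambda/4}$, respectively. By interlacing, at most $p\le x/(4C_0L)$ of these are lost in passing to $\tilde\Sigma_*$. Since $I\preceq\tilde\Sigma_0\preceq e^LI$, at least $x/(4C_0L)$ terms of (4) have $|\log\sigma_i|\ge\Lambda/4-L\ge\Lambda/8$. Thus $B(\Sigma_*)\ge c\Lambda x/L$.

By Lemma 5 with $k=0$, the shell contains a minimizer with probability at most
$$
8\exp\{\Lambda(CL+p-cx/L)\}\le\exp\{-c\Lambda x/(2L)\},
$$
provided $C_1$ is large. Summing over $j$ proves (7).

We now bound $\hat k$. By Proposition 2 we may assume $k\le n$. Put $x=\epsilon k$ and $\ell=x/L$, where $\epsilon\in(0,1)$ is a small constant, and suppose $k\ge C_1L(L+p)/\epsilon$. Then (7) applies, and $2L+p\le\ell\le e^L$. Lemma 4 covers $\{\Sigma\in\mathcal H:\operatorname{dist}(\Sigma,I)\le x\}$ by $e^{2C\epsilon k\ell}$ balls of radius $e^{-\ell}$. By Lemma 5, each ball contains a minimizer with $k(\hat\Sigma)\ge k$ with probability at most
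$$
8e^{px}(8ne^{-\ell})^k\le8\exp(\epsilon k\ell-k\ell/2).
$$
Choose $\epsilon$ with $(2C+1)\epsilon\le1/4$. The union bound and (7) give
$$
P_0(\hat k\ge k)\le8e^{-\epsilon k^2/(4L)}+e^{-c\epsilon^2k^2/L},
$$
which is the stated bound after adjusting the constants.

For uniqueness, Lemma 1 requires $\hat k<N$. Consider the $n$ polynomials $s\mapsto\prod_h(\|s-s_a\|^2-h^2)$, where $h$ runs over the distinct nonzero distances. The $a$th vanishes at every site except $s_a$, so they are linearly independent. Their degrees are less than $2N$, so $n\le(2N)^d$. Hence $N$ exceeds any fixed multiple of $\log^2n$ for large $n$. ∎

**Remark 2 (Misspecified models).** The tail bound implies $\log E_{P_0}\exp\{c\hat k^2/(2L)\}\le CL(L+p)^2$. The entropy inequality $E_Pg\le\mathrm{KL}(P\|P_0)+\log E_{P_0}e^g$ then gives, for any law $P$ of $Y$ with finite divergence,
$$
E_P\hat k\le CL(L+p)+C\sqrt{L\,\mathrm{KL}(P\|P_0)} .
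$$
For example, let $0\in A$ and $Y=X\beta+W+\varepsilon$. Here $W$ is any random vector with $E\|W\|^2=O(n\sigma_e^2)$, and $\varepsilon\sim N_n(0,\sigma_e^2I)$ is independent of $W$. With $\Sigma_0=\sigma_e^2I$, convexity bounds the divergence by $E\|W\|^2/(2\sigma_e^2)$. For fixed $p$ and polynomial $\rho$ we get $E\hat k=O(\sqrt{n\log n})$, without stationarity or Gaussianity of $W$.

### 3.4 A Matching Lower Bound

The Matérn covariance with variance $\sigma^2$, range $\theta$ and smoothness $\nu$ is a Gaussian scale mixture. Its mixing measure is $\sigma^2$ times the law of $\alpha$, where $\alpha^2$ is Gamma distributed with shape $\nu$ and rate $\nu/\theta^2$. In this subsection we use the original units, and constants may depend on all fixed parameters.

**Proposition 4.** *Fix $d$, $p$, $a\in(0,1)$ and a Matérn covariance with nugget $\sigma_e^2\ge0$. Observe a Gaussian field with this covariance and mean in $\mathcal C(X)$ at the $n=m^d$ sites $m^{-a}\{1,\dots,m\}^d$. Take $A=[0,U]$ with $U=\log m$. With probability tending to one, every NPML estimator has a unique representing measure $\hat\mu$, and*
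$$
c\log^2n\le|\operatorname{supp}\hat\mu|\le C\log^2n .
$$

*Proof.* Let $\mu_0$ be the restriction of the true mixing measure to $[0,U]$, and put $\Sigma_0=\Sigma(\mu_0)$. The omitted mass is at most $Ce^{-c\log^2m}$. We have $K_\alpha\succeq I/2$ for $\alpha\le m^{-a}/\sqrt{\log2n}$, so $\Sigma_0\succeq n^{-C}I$. The true covariance matrix is therefore at distance $o(1/n)$ from $\Sigma_0$, and the two laws of $Y$ differ by $o(1)$ in total variation. We may thus work under $P_0$. Since $L\asymp\log n$, Proposition 3 gives uniqueness and the upper bound.

Write $\gamma_\mu(h)=\int K_G(\alpha,h)\,d\mu$. We next show that, with probability tending to one, every estimator satisfies
$$
|\hat\mu|\le C,\qquad\sup_{h\ge m^{-a/2}}|\gamma_{\hat\mu}(h)-\gamma_{\mu_0}(h)|\le n^{-c}. \tag{8}
$$
Apply (7) with $x=C_1L(L+p)$, then Lemma 4 with $\ell=L$, which gives $e^{CL^3}$ balls, and then Lemma 5 with $k=0$. With probability tending to one, every $\hat\Sigma$ is within distance $1/n$ of some $\Sigma_*=\Sigma(\mu_*)\in\mathcal H$ with $B(\Sigma_*)\le C'L^3$.

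Let $h\in[0,U^2]$ be a multiple of $m^{-a}$. On one line of the lattice choose $M\ge m^{1-a}/(4U^2)$ pairs of sites at lag $h$, with different pairs at least $U^2$ apart. Let $v_i$ be the sum of the two coordinate vectors of the $i$th pair. For any $\mu$ on $[0,U]$ and $i\neq j$,
$$
v_i^\top\Sigma(\mu)v_i=2\{\gamma_\mu(0)+\gamma_\mu(h)\}\ge2|\mu|,\qquad|v_i^\top\Sigma(\mu)v_j|\le4|\mu|e^{-U^2}.
$$
On the span of the $v_i$, the ratio of the quadratic forms of $\Sigma_*$ and $\Sigma_0$ is therefore $r\{1+o(1/n)\}$, where
$$
r=\frac{\gamma_{\mu_*}(0)+\gamma_{\mu_*}(h)}{\gamma_{\mu_0}(0)+\gamma_{\mu_0}(h)} .
$$
This span meets $\mathcal C(X)^\perp$ in dimension at least $M-p$. By the Courant–Fischer theorem, at least $M-p$ terms of (4) have $|\log\sigma_i|\ge|\log r|-1/n$. Hence $|\log r|\le C(L^3/M)^{1/2}+1/n\le n^{-c}$. The same bound, up to $1/n$, holds with $\hat\mu$ in place of $\mu_*$.

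Taking first $h=0$ and then general $h$ gives $|\hat\mu|\le C$ and $|\gamma_{\hat\mu}(h)-\gamma_{\mu_0}(h)|\le Cn^{-c}$ at these lags. Between the lags use $|\gamma_\mu'(h)|\le|\mu|/h$, and beyond $U^2$ use $\gamma_\mu(h)\le|\mu|e^{-U^2}$. This proves (8).

Finally, we show that (8) requires many atoms. Use the variable $\tau=1+\alpha^{-2}$, and let $\tau_1,\dots,\tau_k$ be the finite atoms of $\hat\mu$. For $x>0$ put
$$
g(x)=e^{-x}\{\gamma_{\mu_0}(\sqrt x)-\gamma_{\hat\mu}(\sqrt x)\}=\int_{\tau<\infty}e^{-\tau x}\,d(\mu_0-\hat\mu).
$$
By (8), $\|g\|_{L^2(0,\infty)}\le Cn^{-c}$. The rational function
$$
H(\tau)=\frac1{\tau+1}\prod_{i=1}^k\Big(\frac{\tau-\tau_i}{\tau+\tau_i}\Big)^2
$$
vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a function $\chi$, and Plancherel's theorem gives $\|\chi\|_2^2=\frac1{2\pi}\int(1+y^2)^{-1}dy=\frac12$. As $H$ vanishes at each $\tau_i$,
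$$
\int H\,d\mu_0=\int_0^\infty\chi(x)g(x)\,dx\le Cn^{-c}.
$$

On $\tau\ge2$, the measure $\mu_0$ has density at least $c\tau^{-\nu-1}$. Also, for each $i$,
$$
\int_0^\infty\log\Big(\frac{\tau-\tau_i}{\tau+\tau_i}\Big)^2\frac{d\tau}\tau=-\pi^2,
$$
and the integrand is nonpositive. For $b\ge1$, Jensen's inequality for the probability measure $d\tau/(b\tau)$ on $[2,2e^b]$ gives
$$
\int H\,d\mu_0\ge c\exp\{-(\nu+1)b-\pi^2k/b\}.
$$
With $b=\sqrt{k+1}$, the two bounds give $e^{-C\sqrt{k+1}}\le Cn^{-c}$. Hence $k\ge c\log^2n$ for large $n$. ∎

## 4 Discussion

The number of distinct distances greatly overstates the typical complexity of the NPML covariance estimator. Under polynomial conditioning, the estimator uses $O(\log^2n)$ Gaussian components at arbitrary sites, and this order is attained for Matérn data. One logarithm counts the dyadic length scales of the design. The other counts the components needed to reach polynomial accuracy at each scale.

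The results have several limitations. Uniqueness concerns the mixing measure of a given maximizer, and we do not prove that the maximizing matrix is unique. Proposition 3 applies to global maximizers and requires a finite $U$, although $U$ enters only through its logarithm. Its constants are not optimized. The lower bound is proved for lattices that become both finer and larger, not for a fixed domain. Proposition 1 leaves the boundary case $j_Y=\bar j$ undecided.

## 5 Appendix

We use the normalization of Section 3.3.

### 5.1 Proof of Lemma 2

(a) With the positive semidefinite matrices $E_\omega=(\cos\{\omega^\top(s_a-s_b)\})$,
$$
G_t=\int_{\mathbb R^d}(4\pi t)^{-d/2}e^{-\|\omega\|^2/(4t)}E_\omega\,d\omega. \tag{9}
$$
Comparing densities gives the first inequality. Bounding the row sums of $G_t-I$ gives the second.

(b) Let $x_1,\dots,x_n$ be unit vectors with Gram matrix $G_{t/(n-1)}$. Their tensor powers $x_a^{\otimes(n-1)}$ have Gram matrix $G_t$. Given $v$, choose $a$ with $v_a^2\ge\|v\|^2/n$. For $b\ne a$, let $y_b$ be a unit vector in the span of $x_a$ and $x_b$ that is orthogonal to $x_b$. Then
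$$
\langle y_b,x_a\rangle^2=1-e^{-2th_{ab}^2/(n-1)}\ge1/(n\rho^2).
$$
Pairing $\sum_bv_bx_b^{\otimes(n-1)}$ with the unit vector $\bigotimes_{b\ne a}y_b$ leaves only the term $b=a$. Hence $v^\top G_tv\ge v_a^2(n\rho^2)^{-(n-1)}\ge e^{-2nL}\|v\|^2$.

(c) If $t\ge\rho^2\log2n$, then $\frac12I\preceq G_t\preceq\frac32I$, so $S_lG_tS_l\preceq3G_t$. For smaller $t$, write $G_t=\sum_{j\ge0}R_j$ with
$$
(R_j)_{ab}=e^{-t\|s_a\|^2-t\|s_b\|^2}(2t\,s_a^\top s_b)^j/j!.
$$
Each $R_j$ is positive semidefinite, and $\sum_lS_lR_jS_l=\frac{j+1}{2t}R_{j+1}$. In $\sum_lS_lG_tS_l$, the terms with $j<M$ therefore sum to at most $MG_t$. By Markov's inequality for Poisson variables with means $2t\|s_a\|^2$, the remaining terms have total trace at most $n2^{-M}e^{2t}$. This is at most $e^{-2nL}$ for some $M\le C(\rho^2\log2n+nL)$. By (b), we may take $\Gamma=M+3\le e^{CL}$.

(d) We have $\partial_tG_t=-\sum_l(S_l^2G_t-2S_lG_tS_l+G_tS_l^2)$. By (c), $S_l$ has operator norm at most $\sqrt\Gamma$ for the inner product defined by $G_t$. Thus $|\partial_t\log(v^\top G_tv)|\le4d\Gamma$ for every $v\neq0$, and integration gives the claim. ∎

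### 5.2 Proof of Lemma 4

Put $\eta=e^{-\ell}/100$. Let $M$ be the least integer with $2^M\ge\rho^2\log(n/\eta)$, so that $1\le M\le CL$. Take $\Sigma=\Sigma(\mu)$ with $\operatorname{dist}(\Sigma,I)\le\Lambda$, and regard $\mu$ as a measure in $t$. Note that $|\mu|=\Sigma_{11}\in[e^{-\Lambda},e^\Lambda]$.

First move the mass in $[2^M,\infty]$ to $\infty$. By Lemma 2(a), the change in the matrix lies between $\pm2\eta\Sigma$.

Next we treat the dyadic blocks. For $0\le b<M$ let $w_b=\mu([2^b,2^{b+1}))$, and for $0\le b\le M+1$ let
$$
W_b=e^{-\Lambda}+\sum_{b\le b'<M}w_{b'}.
$$
Lemma 2(a) and the bound $e^{-\Lambda}G_{2^b}\preceq ne^{-\Lambda}I\preceq n\Sigma$ give
$$
W_bG_{2^b}\preceq(n+2^{Md/2})\Sigma\preceq e^{CL}\Sigma. \tag{10}
$$
For $t\in[2^b,2^{b+1}]$, put $x=\|\omega\|^2/4$, $q=2^{-b}$ and $y=q-1/t\in[0,q/2]$. Then $e^{-x/t}=e^{-qx}e^{yx}$, and
$$
e^{-qx}\sum_{j\ge r}\frac{(yx)^j}{j!}\le(2/3)^re^{-qx+3yx/2}\le(2/3)^re^{-qx/4}.
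$$
By (9), there are matrices $D_{b,j}$, not depending on $t$, such that
$$
0\preceq G_t-\sum_{j<r}t^{-d/2}(2^{-b}-1/t)^jD_{b,j}\preceq2^d(2/3)^rG_{2^{b+2}}.
$$

By Carathéodory's theorem, we can replace the part of $\mu$ in block $b$ by at most $r_b+1$ atoms in $[2^b,2^{b+1}]$, preserving its mass and the integrals of the first $r_b$ coefficient functions. By (10), the change in the matrix lies between
$$
\pm\,e^{CL}(2/3)^{r_b}\frac{W_b}{W_{b+2}}\,\Sigma .
$$
The choice $r_b=\lceil C\ell+3\log(W_b/W_{b+2})\rceil$ makes the scalar factor at most $\eta/M$. The logarithms telescope:
$$
\sum_{b<M}\log(W_b/W_{b+2})\le2\log(W_0e^\Lambda)\le4\Lambda+2\log2 .
$$
We obtain a measure of mass $|\mu|$ with at most $C(L\ell+\Lambda)$ atoms, whose matrix lies between $(1\pm3\eta)\Sigma$.

It remains to discretize this measure. Move each finite atom to a grid in $[1,2^M]$ of mesh $\eta/(4d\Gamma)$, merging coincident atoms. By Lemma 2(d), the matrix moves a distance at most $\eta$. Including $\infty$, the grid has $g\le e^{C\ell}$ points. Delete the atoms of weight below $|\mu|\eta e^{-2nL}/(ng)$. By Lemma 2(b), this removes at most $\eta$ times the current matrix. Finally, round $\log|\mu|$ and the logarithms of the remaining relative weights to multiples of $\eta$.

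The resulting matrix is within distance $10\eta<e^{-\ell}/2$ of $\Sigma$. There are at most $e^{C\ell}$ choices for the location and relative weight of each atom, and at most $2\Lambda/\eta+3$ choices for the mass. So at most $\exp\{C\ell(L\ell+\Lambda)\}$ matrices arise. For each one that arises from the given subset, choose one member of the subset that produces it. These members are the required centers. ∎
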